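# EXACT INTERCHANGE RULES FOR CONVEX INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi$ be a normal convex integrand on $\Omega\times X$, with $X$ a separable Banach space, and let $\Sigma_0\subseteq\Sigma$ be a sub-$\sigma$-field. We prove an exact formula for the $\varepsilon$-subdifferential of $E^{\Sigma_0}\varphi$. We assume that the domains of $\varphi$ have interior points and that $\varphi$ is conditionally integrable along the $\Sigma_0$-measurable functions in some random ball. For nonnegative integrands which are integrable along all bounded $\Sigma_0$-measurable functions, the first assumption can be omitted exactly when $X$ is finite dimensional or $\Sigma$ is purely atomic over $\Sigma_0$. If $\varphi$ is integrable at each point of $X$, then the pointwise description of $\varepsilon$-subgradients is valid on every function space on which the integral functional is finite if and only if almost every $\varphi(\omega,\cdot)$ is finite. Finally, under analogous hypotheses, we extend the conditional formula with $\varepsilon=0$ to maximal monotone operators.

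*2020 Mathematics Subject Classification.* 49J52, 47H30, 47H05, 28B20.

*Key words and phrases.* Normal convex integrand, $\varepsilon$-subdifferential, conditional expectation, Gelfand integral, maximal monotone operator.

## 1. INTRODUCTION

Stochastic programming and stochastic control lead to functionals $I_\varphi(x)=\int_\Omega\varphi(\omega,x(\omega))\,d\mu(\omega)$ in which the decision $x(\cdot)$ is subject to an information constraint. It may have to be constant, or measurable for a sub-$\sigma$-field $\Sigma_0$, or adapted to a filtration. To write optimality conditions, one must express the subgradients of the averaged cost through those of the functions $\varphi(\omega,\cdot)$.

For constant decisions this was done by Ioffe-Levin [11] and Rockafellar [16], and for $\varepsilon$-subgradients in $\mathbb R^n$ by Hiriart-Urruty [10]. The conditional problem goes back to Bismut [2]. Rockafellar-Wets [17] treated it for $X=\mathbb R^n$ and $\Sigma_0$-measurable domains; see also Truffert [19] and Pennanen-Perkkiö [14]. For a separable Banach space $X$ and $\Phi(x)=\int_\Omega\varphi(\omega,x)\,d\mu$, Papageorgiou [13, Theorems 3 and 9] proved
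$$\partial_\varepsilon\Phi(x)=\bigcup\Big\{\int_\Omega\partial_{\eta(\omega)}\varphi(\omega,x)\,d\mu:\ \eta\ge0,\ \int_\Omega\eta\,d\mu=\varepsilon\Big\}\tag{1}$$
and, when $X^*$ is also separable and $x\in L^\infty(\Sigma_0,X)$,
$$\partial E^{\Sigma_0}\varphi(\omega,x(\omega))=E^{\Sigma_0}\partial\varphi(\omega,x(\omega))\quad\text{a.e.}\tag{2}$$
The right side of (2) is defined by means of a closure [9]. Both theorems assume, among other things, that $I_\varphi$ is finite on all of $L^\infty(\Sigma,X)$. Thus they ask for integrability along decisions which violate the information constraint.

The closest later result is due to Correa-Hantoute-Pérez-Aros [5, Theorem 2]. They obtain (1), with an additional normal term, in Souslin locally convex spaces, when $\Phi$ and each $\varphi(\omega,\cdot)$ have a point of continuity. A version for Lusin integrands on Asplund spaces is in [8]. These formulas concern constant decisions. Our purpose is to treat general information constraints, and to determine when the pointwise hypothesis on $\varphi(\omega,\cdot)$ is needed.

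In section 3 we prove a sandwich theorem on an arbitrary convex set of measurable functions along which $\varphi$ is conditionally integrable. Its only qualification is pointwise continuity along one member of the set. In section 4 we extend (1) from the constants to any vector space of measurable functions on which $I_\varphi$ is finite, provided that almost every $\varphi(\omega,\cdot)$ is finite. When $\Phi$ is finite, this proviso is also necessary for the formula to hold on all such spaces.

Section 5 contains the main result, Theorem 7. It is an exact formula for $\partial_\varepsilon E^{\Sigma_0}\varphi$, valid when the domains have interior points and $\varphi$ is conditionally integrable along the $\Sigma_0$-measurable functions in a random ball. In particular, (2) holds without closure in every separable Banach space, with conditional expectations in the Gelfand sense, whenever each $\varphi(\omega,\cdot)$ is finite and $I_\varphi$ is finite on $L^\infty(\Sigma_0,X)$. In section 6 we show that, for nonnegative integrands, the first of these two finiteness conditions can be omitted if and only if $\dim X<\infty$ or $\Sigma$ is purely atomic over $\Sigma_0$. Finally, in section 7 we replace $\partial\varphi$ by a random maximal monotone operator satisfying the corresponding interiority and integrability conditions.

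The method of section 3, a minimax argument based on convex compactness in $L^0$, comes from Žitković [22]. Section 4 is related to the disintegration calculus for Maharam operators [12, section 4.5], which describes subgradients by linear operators into $L^1$ rather than by selectors.

## 2. PRELIMINARIES

Throughout, $(\Omega,\Sigma,\mu)$ is a complete probability space, $\Sigma_0\subseteq\Sigma$ is a sub-$\sigma$-field containing the null sets, and $X$ is a real separable Banach space. We fix a sequence $(e_k)$ dense in the closed unit ball of $X$, with $e_1=0$. The dual $X^*$ carries the $w^*$-topology. It is a Souslin space, and its Borel $\sigma$-field is standard and is generated by the evaluations. By $L^0(\Sigma,Z)$ we denote the measurable $Z$-valued functions modulo null sets. Relations between measurable functions are understood almost everywhere.

We use the selection theorem in the following form [4, Theorems III.22 and III.23].

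**(S)** If $Z$ is a Souslin space and $G\in\Sigma\otimes\mathcal B(Z)$, then $\{\omega:G(\omega)\ne\emptyset\}\in\Sigma$. On this set there is a sequence of measurable selectors whose values are dense in $G(\omega)$.

The same holds for $\Sigma_0$. Consequently, a $\Sigma_0\otimes\mathcal B(Z)$-measurable property which holds a.e. along every $\Sigma_0$-measurable function holds, off a single null set, at all points of $Z$.

Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous (l.s.c.), with conjugate $f^*$. For $\varepsilon\ge0$,
$$\partial_\varepsilon f(x)=\{x^*: f(x)+f^*(x^*)\le\langle x^*,x\rangle+\varepsilon\}.$$
The function $f$ is continuous on the algebraic interior of $\operatorname{dom}f$. If $\varepsilon>0$ and $x\in\operatorname{dom}f$, then $\partial_\varepsilon f(x)$ is nonempty and its support function is
$$h\mapsto\inf_{\tau>0}\frac{f(x+\tau h)-f(x)+\varepsilon}{\tau}.\tag{3}$$
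See [21] for these facts. For a convex set $C$ and $x\in C$, put
$$N^\varepsilon_C(x)=\{x^*:\langle x^*,y-x\rangle\le\varepsilon\text{ for all }y\in C\}.$$
This set is taken to be empty if $x\notin C$, and $N_C=N_C^0$. Recall that a convex set with interior points has the same interior as its closure.

A *normal convex integrand* is a $\Sigma\otimes\mathcal B(X)$-measurable function $\varphi$ such that each $\varphi(\omega,\cdot)$ is proper, convex and l.s.c. Its conjugate $\varphi^*$ is jointly measurable, by (S) applied to the epigraph. For measurable $y$ we write $\varphi(y)$ for $\omega\mapsto\varphi(\omega,y(\omega))$, and similarly for multifunctions.

Write $E_0=E^{\Sigma_0}$. A scalar function $f$ is *$\Sigma_0$-integrable* if $E_0|f|<\infty$. If $f\le g$ with $g$ $\Sigma_0$-integrable, then $E_0f=E_0g-E_0(g-f)$ is defined in $[-\infty,\infty)$, and similarly for lower bounds. If $\varphi\ge0$ is a normal convex integrand, there is a $\Sigma_0\otimes\mathcal B(X)$-measurable function $\psi$, convex and l.s.c. in its second variable, such that
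$$\psi(y)=E_0\varphi(y)\qquad\text{for all }y\in L^0(\Sigma_0,X).\tag{4}$$
See [18]; one passes from bounded to arbitrary $y$ by localization. By (S), $\psi$ is unique off a null set. It is denoted by $E^{\Sigma_0}\varphi$.

Our compactness tool is due to Žitković [22, Theorem 3.1].

**Theorem 1.** *If $\mathcal C$ is a convex set of nonnegative random variables which is closed and bounded in probability, then every family of closed convex subsets of $\mathcal C$ with the finite intersection property has nonempty intersection.*

## 3. AFFINE MINORANTS

In the next theorem the set $\mathcal Y$ carries no topology and need not be decomposable. Its members need not be $\Sigma_0$-measurable.

**Theorem 2.** *Let $\varphi$ be a normal convex integrand and let $\mathcal Y\subseteq L^0(\Sigma,X)$ be convex. Assume that $\varphi(y)$ is $\Sigma_0$-integrable for every $y\in\mathcal Y$, and that for some $y_0\in\mathcal Y$ almost every $\varphi(\omega,\cdot)$ is continuous at $y_0(\omega)$. If $\lambda:\mathcal Y\to L^0(\Sigma_0,\mathbb R)$ is concave and $\lambda(y)\le E_0\varphi(y)$ on $\mathcal Y$, then there is $v\in L^0(\Sigma,X^*)$ such that, for every $y\in\mathcal Y$, the function $\langle v,y\rangle-\varphi^*(v)$ is $\Sigma_0$-integrable and*
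$$\lambda(y)\le E_0\big[\langle v,y\rangle-\varphi^*(v)\big].\tag{5}$$

*Proof.* Call $\ell(\omega,z)=\langle v(\omega),z\rangle-a(\omega)$ a *minorant* if $v$ and the real function $a$ are measurable and $a\ge\varphi^*(v)$. For $y\in\mathcal Y$ we have $\ell(y)\le\varphi(y)$, so $E_0\ell(y)$ is defined. Let $\mathcal K$ be the set of minorants with $E_0\ell(y_0)\ge\lambda(y_0)-1$. For $y\in\mathcal Y$ and $0<\delta\le1$, put
$$\mathcal K(y,\delta)=\{\ell\in\mathcal K:E_0\ell(y)\ge\lambda(y)-\delta\}.$$
These sets are convex. It suffices to find a minorant belonging to all of them, because $\ell(y)\le\langle v,y\rangle-\varphi^*(v)\le\varphi(y)$.

*Step 1: the finite intersection property.* Fix $y_1,\dots,y_N\in\mathcal Y$ and $\delta\in(0,1]$. Let $\Theta$ be the set of vectors $(\theta_0,\dots,\theta_N)$ with positive rational entries of sum $1$. For $\theta\in\Theta$ put $y_\theta=\sum_{i=0}^N\theta_iy_i$. A measurable selector of $\partial_{\delta/2}\varphi(y_\theta)$ gives a minorant $\ell_\theta$ with
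$$\ell_\theta(y_\theta)\ge\varphi(y_\theta)-\delta/2.$$
Since all $\theta_i>0$ and $\ell_\theta(y_i)\le\varphi(y_i)$, each $\ell_\theta(y_i)$ is $\Sigma_0$-integrable. Set
$$z_i^\theta=E_0\ell_\theta(y_i)-\lambda(y_i),\qquad b=\max_i\big(E_0\varphi(y_i)-\lambda(y_i)\big).$$
By concavity, $\sum\theta_i\lambda(y_i)\le\lambda(y_\theta)\le E_0\varphi(y_\theta)$. Hence, off one null set,
$$z_i^\theta\le b\quad\text{and}\quad\theta\cdot z^\theta\ge-\delta/2\qquad\text{for all }i\text{ and }\theta.$$

Fix such an $\omega$. We claim that the convex hull of the vectors $z^\theta(\omega)$ meets $O=(-\delta,\infty)^{N+1}$. Otherwise, separation gives a probability vector $p$ with $p\cdot z^\theta\le-\delta$ for all $\theta$. For $t\in(0,1)$ choose $\theta\in\Theta$ with $\theta_i>(1-t)p_i$ for all $i$. The vector $\theta-(1-t)p$ is nonnegative with sum $t$, so
$$-\delta/2\le\theta\cdot z^\theta\le-(1-t)\delta+tb.$$
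This is false for small $t$, which proves the claim.

Enumerate the rational convex combinations of the $\ell_\theta$ as $\ell^1,\ell^2,\dots$. Since $O$ is open, at almost every $\omega$ there is a first index $j$ such that $E_0\ell^j(y_i)>\lambda(y_i)-\delta$ for $i=0,\dots,N$. The set $B_j$ on which this index equals $j$ belongs to $\Sigma_0$. The minorant $\sum_j1_{B_j}\ell^j$ therefore belongs to every $\mathcal K(y_i,\delta)$.

*Step 2: compactness.* Let $m(\omega)$ be the least positive integer with
$$\sup_k\varphi(\omega,y_0(\omega)+e_k/m)\le m.$$
It exists by continuity and is measurable. Every minorant is at most $m$ on the ball of radius $1/m$ about $y_0$. Equip $\Omega\times\mathbb N$ with the product of $\mu$ and the weights $2^{-k}$, and define
$$g_\ell(\omega,k)=m(\omega)-\ell\big(\omega,y_0(\omega)+e_k/m(\omega)\big).$$
The map $\ell\mapsto g_\ell$ is affine and injective, and
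$$\|v\|\le m\,g_\ell(\cdot,1),\qquad0\le g_\ell(\cdot,k)\le2g_\ell(\cdot,1).\tag{6}$$
Put $c=E_0\varphi(y_0)-\lambda(y_0)+1$. For $\ell\in\mathcal K$, the nonnegative function $d_\ell=\varphi(y_0)-\ell(y_0)$ satisfies $\int d_\ell/c\,d\mu\le1$. Since $g_\ell(\cdot,1)=m-\varphi(y_0)+d_\ell$, the image of $\mathcal K$ is bounded in probability.

Suppose that $\ell_n\in\mathcal K$ and $g_{\ell_n}\to g$ in probability. Pass to a subsequence converging a.e. By (6), for almost every $\omega$ the slopes of $\ell_n(\omega,\cdot)$ are bounded. These affine functions converge on a dense subset of a ball, hence at every point of $X$. The limit is a minorant $\ell$ with $g_\ell=g$. For $y\in\mathcal Y$, the bound $\ell_n(y)\le\varphi(y)$ and the conditional Fatou lemma give
$$E_0\ell(y)\ge\limsup_nE_0\ell_n(y).$$
So the images of $\mathcal K$ and of all the $\mathcal K(y,\delta)$ are closed. Theorem 1 and Step 1 finish the proof. $\square$

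## 4. THE $\varepsilon$-SUBDIFFERENTIAL OF $I_\varphi$ ON A SUBSPACE

Let $Y\subseteq L^0(\Sigma,X)$ be a vector space on which $I_\varphi$ is finite, meaning that $\varphi(y)\in L^1$ for all $y\in Y$. For $x\in Y$, let $\partial_\varepsilon^YI_\varphi(x)$ be the set of all linear maps $\Lambda:Y\to\mathbb R$ with
$$\Lambda(y-x)\le I_\varphi(y)-I_\varphi(x)+\varepsilon\qquad(y\in Y).$$
If $v\in L^0(\Sigma,X^*)$ and $\langle v,y\rangle\in L^1$ for all $y\in Y$, we define $\Lambda_v(y)=\int\langle v,y\rangle\,d\mu$.

**Theorem 3.** *If $\varphi$ is a normal convex integrand, $I_\varphi$ is finite on $Y$, and almost every $\varphi(\omega,\cdot)$ is continuous at $y_0(\omega)$ for some $y_0\in Y$, then for all $x\in Y$ and $\varepsilon\ge0$,*
$$\partial^Y_\varepsilon I_\varphi(x)=\Big\{\Lambda_v:\ v\in\partial_\eta\varphi(x)\text{ for some }\eta\in L^1,\ \eta\ge0,\ \int\eta\,d\mu=\varepsilon\Big\}.\tag{7}$$

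*Proof.* The inclusion $\supseteq$ follows by integration. Given $\Lambda$ in the left side, apply Theorem 2 with trivial $\Sigma_0$, with $\mathcal Y=Y$, and with $\lambda(y)=I_\varphi(x)-\varepsilon+\Lambda(y-x)$. Taking $y=0$ shows that $\varphi^*(v)\in L^1$, and then $\Lambda_v$ is defined. By (5), the linear functional $\Lambda_v-\Lambda$ is bounded below, so it vanishes.

Taking $y=x$ in (5) shows that the nonnegative function $\varphi(x)+\varphi^*(v)-\langle v,x\rangle$ has integral at most $\varepsilon$. Adding a nonnegative constant to it gives $\eta$. $\square$

*Remark.* (1) When $Y$ consists of the constants, (7) is (1). A $\sigma$-finite measure reduces to a probability by a change of density.

(2) Let $X=\ell^p$, $1\le p<\infty$, and let $Y$ be the space of bounded $X$-valued functions whose coordinates are adapted to a filtration $(\Sigma_t)$. If $\varphi$ is real valued and $I_\varphi$ is finite on $Y$, then every minimizer $x\in Y$ admits $v\in\partial\varphi(x)$ with $E^{\Sigma_t}v_t=0$ for all $t$. Such multipliers are the shadow prices of information studied in [14]. No integrability along nonadapted decisions is required here.

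The pointwise hypothesis is necessary, in the following sense, for each individual integrand.

**Theorem 4.** *If $\varphi$ is a normal convex integrand and $\varphi(\cdot,x)\in L^1$ for every $x\in X$, then the following are equivalent.*

(a) *Almost every $\varphi(\omega,\cdot)$ is finite on $X$.*

(b) *Formula (7) holds for every vector space $Y$ on which $I_\varphi$ is finite, every $x\in Y$ and every $\varepsilon\ge0$.*

(c) *Formula (7) holds for the space of simple functions, with $x=0$ and $\varepsilon=1$.*

*Proof.* By Theorem 3, only (c)$\Rightarrow$(a) needs proof. By (S), the set $B=\{\omega:\operatorname{dom}\varphi(\omega,\cdot)\ne X\}$ is measurable. Discarding a null set, we may assume that all the domains contain a fixed countable dense set which includes the points $\pm e_k$.

Put $K(\omega)=\partial_1\varphi(\omega,0)$. If $K(\omega)$ is bounded, then (3) shows that $0$ is in the algebraic interior of the domain. The domain is then a dense convex set with interior points, so it equals $X$. Thus $K(\omega)$ is unbounded for $\omega\in B$. Moreover,
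$$|\langle x^*,y\rangle|\le b(\omega,y):=1+\max\{\varphi(\omega,y),\varphi(\omega,-y)\}-\varphi(\omega,0)\qquad(x^*\in K(\omega)),$$
and $b(\cdot,y)\in L^1$ for each $y\in X$.

Fix a measurable selector $v_0$ of $K$. Using (S), choose recursively, for $n\ge1$, selectors $v_n$ of $K$ and measurable functions $h_n$ with values in $\{e_k\}$ such that, with
$$c_n=\frac{2^{-n}}{1+\sum_{j<n}b(h_j)},\qquad w_n=c_n(v_n-v_0),$$
we have
$$\langle w_n,h_n\rangle>n+\sum_{j<n}\|w_j\|\quad\text{on }B.$$
Since $|\langle w_n,y\rangle|\le2c_nb(y)$, the series
$$T(\omega,y)=\langle v_0(\omega),y\rangle+\sum_{n\ge1}\langle w_n(\omega),y\rangle$$
converges whenever $b(\omega,y)<\infty$. Each $v_0+w_1+\dots+w_n$ is a selector of $K$, because $\sum c_j\le1$. Hence $|T(y)|\le b(y)$ and $T(y)\le\varphi(y)-\varphi(0)+1$ for every simple function $y$. So $\Lambda(y)=\int T(y)\,d\mu$ belongs to $\partial_1^YI_\varphi(0)$.

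By (c), $\Lambda=\Lambda_v$ for some $v$. Testing with the functions $1_Ge_k$, $G\in\Sigma$, gives $\langle v,e_k\rangle=T(\cdot,e_k)$ for all $k$. Almost everywhere on $B$ we then have, for every $n$,
$$\|v\|\ge T(h_n)\ge n-\|v_0\|-\sum_{j>n}2c_jb(h_n)\ge n-\|v_0\|-2.$$
Therefore $\mu(B)=0$. $\square$

## 5. COMMUTATION OF CONDITIONAL EXPECTATION AND $\varepsilon$-SUBDIFFERENTIATION

We call $v\in L^0(\Sigma,X^*)$ *$\Sigma_0$-integrable* if $\langle v,h\rangle$ is $\Sigma_0$-integrable for all $h\in L^0(\Sigma_0,X)$. For trivial $\Sigma_0$ this is Gelfand integrability. By rescaling $h$ and changing its sign, we obtain the following test.

**(I)** Let $r>0$ be $\Sigma_0$-measurable. If $\langle v,h\rangle$ has a $\Sigma_0$-integrable upper bound for each $h\in L^0(\Sigma_0,X)$ with $\|h\|\le r$, then $v$ is $\Sigma_0$-integrable.

We need two auxiliary results.

**Proposition 5.** *If $v$ is $\Sigma_0$-integrable, then there is a unique $E_0v\in L^0(\Sigma_0,X^*)$ such that $\langle E_0v,h\rangle=E_0\langle v,h\rangle$ for all $h\in L^0(\Sigma_0,X)$.*

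*Proof.* Let $\nu_\omega$ be a regular conditional distribution of $v$ given $\Sigma_0$, and put $p(\omega,z)=\int|\langle x^*,z\rangle|\,d\nu_\omega(x^*)$. Then $p(h)=E_0|\langle v,h\rangle|<\infty$ for every $\Sigma_0$-measurable $h$. By (S), almost every $p(\omega,\cdot)$ is a finite seminorm. It is l.s.c. by Fatou's lemma, hence continuous. Thus $z\mapsto\int\langle x^*,z\rangle\,d\nu_\omega(x^*)$ defines the required element of $X^*$. Uniqueness follows by testing with the $e_k$. $\square$

Our hypotheses on the normal convex integrand $\varphi$ are these.

**(H1)** For almost every $\omega$, $\operatorname{dom}\varphi(\omega,\cdot)$ has an interior point.

**(H2)** There are $x_0\in L^0(\Sigma_0,X)$ and a $\Sigma_0$-measurable $r>0$ such that $\varphi(y)$ is $\Sigma_0$-integrable whenever $y\in L^0(\Sigma_0,X)$ and $\|y-x_0\|\le r$.

**Proposition 6.** *If (H1) and (H2) hold, then almost every $\varphi(\omega,\cdot)$ is continuous at $x_0(\omega)$, and there is a $\Sigma_0$-normal convex integrand $\psi=E^{\Sigma_0}\varphi$ satisfying (4).*

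*Proof.* Almost surely all the points $x_0+re_k$ lie in the domain. So $x_0$ is interior to the closure of the domain, and by (H1) to the domain itself. This gives continuity. Choose a measurable $v_0\in\partial\varphi(x_0)$. Since $\langle v_0,h\rangle\le\varphi(x_0+h)-\varphi(x_0)$, (I) shows that $v_0$ is $\Sigma_0$-integrable. The integrand $\varphi-\varphi(x_0)-\langle v_0,\cdot-x_0\rangle$ is nonnegative and so has a conditional expectation $\psi_1$. Take $\psi=\psi_1+E_0\varphi(x_0)+\langle E_0v_0,\cdot-x_0\rangle$. $\square$

We can now prove the main theorem. Put $D(\omega)=\operatorname{dom}\psi(\omega,\cdot)$.

**Theorem 7.** *Assume (H1) and (H2), and let $x:\Omega\to X$, $u:\Omega\to X^*$ and $\varepsilon:\Omega\to[0,\infty)$ be $\Sigma_0$-measurable. Then $u\in\partial_\varepsilon\psi(x)$ if and only if there are a $\Sigma_0$-integrable $v$, a measurable $\eta\ge0$ and a $\Sigma_0$-measurable $\gamma\ge0$ such that*
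$$v\in\partial_\eta\varphi(x),\qquad u-E_0v\in N_D^{\gamma}(x),\qquad E_0\eta+\gamma=\varepsilon.\tag{8}$$

*Proof.* Let $\mathcal Y$ be the set of $\Sigma_0$-measurable selectors of $D$. By (4) and the affine lower bound found in the proof of Proposition 6, $\varphi(y)$ is $\Sigma_0$-integrable for $y\in\mathcal Y$.

*Sufficiency.* By (8), $x\in\mathcal Y$, and for $y\in\mathcal Y$ we have
$$\langle u,y-x\rangle\le E_0\langle v,y-x\rangle+\gamma\le\psi(y)-\psi(x)+\varepsilon.$$
By (S), off one null set the inequality between the outer terms holds at all points of $D(\omega)$. Hence $u\in\partial_\varepsilon\psi(x)$.

*Necessity.* We have $x,x_0\in\mathcal Y$. Apply Theorem 2 with $y_0=x_0$ and $\lambda(y)=\psi(x)-\varepsilon+\langle u,y-x\rangle$. The function $\langle v,y\rangle-\varphi^*(v)$ is $\Sigma_0$-integrable for $y=x_0$ and for $y=x_0+h$, where $h$ is $\Sigma_0$-measurable and $\|h\|\le r$. Subtracting and using (I), we see that $v$ is $\Sigma_0$-integrable. Then so are $\varphi^*(v)$ and
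$$\eta=\varphi(x)+\varphi^*(v)-\langle v,x\rangle\ge0.$$
Clearly $v\in\partial_\eta\varphi(x)$. With $\gamma=\varepsilon-E_0\eta$, inequality (5) becomes
$$\langle u-E_0v,y-x\rangle\le\gamma\qquad(y\in\mathcal Y).$$
Taking $y=x$ gives $\gamma\ge0$, and (S) gives $u-E_0v\in N^\gamma_D(x)$. $\square$

**Corollary 8.** *If (H1) and (H2) hold and $\operatorname{dom}\varphi(\omega,\cdot)\subseteq\overline{D(\omega)}$ a.e., then for all $\Sigma_0$-measurable $x$ and $\varepsilon\ge0$,*
$$\begin{aligned}&\{u\in L^0(\Sigma_0,X^*):u\in\partial_\varepsilon\psi(x)\}\\&\qquad=\{E_0v:\ v\text{ is }\Sigma_0\text{-integrable},\ v\in\partial_\eta\varphi(x),\ \eta\ge0,\ E_0\eta=\varepsilon\}.\end{aligned}\tag{9}$$
*In particular, (9) holds if almost every $\varphi(\omega,\cdot)$ is finite and $I_\varphi$ is finite on $L^\infty(\Sigma_0,X)$.*

*Proof.* Given (8), put $n=u-E_0v$. The domain condition gives $v+n\in\partial_{\eta+\gamma}\varphi(x)$, and $E_0(v+n)=u$. Conversely, if $v$ and $\eta$ are as in (9), then $\varphi(x)\le\varphi(x_0)+\langle v,x-x_0\rangle+\eta$. So $x\in D$, and (8) holds with $u=E_0v$ and $\gamma=0$. In the last assertion, (H1) and (H2) are immediate, and $D=X$ by (4) and (S). $\square$

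*Remark.* (1) The corollary contains [13, Theorem 9]. Under its hypotheses $I_\varphi$ is finite on $L^\infty(\Sigma,X)$, so almost every $\varphi(\omega,\cdot)$ is finite by (S). Let $x$ be bounded and $v\in\partial\varphi(x)$. Choose a measurable $h$ with $\|h\|\le1$ and $\langle v,h\rangle\ge\|v\|/2$. Then $\|v\|\le2(\varphi(x+h)-\varphi(x))\in L^1$. If $X^*$ is separable, $v$ is therefore Bochner integrable, and (9) gives (2) with no closure.

(2) The hypotheses of the corollary are strictly weaker. Take $\Omega=\mathbb N$, $\mu\{n\}=2^{-n}$, $X=\ell^2$, $\varphi(n,x)=2^nx_n^2$ and trivial $\Sigma_0$. Then $\Phi(x)=\|x\|^2$, but $I_\varphi$ is not finite on any ball of $L^\infty(\Sigma,X)$. For $x\notin\ell^1$, the unique selector of $\partial\varphi(x)$ has nonintegrable norm. A product with another probability space gives the same example with nontrivial $\Sigma_0$.

(3) For trivial $\Sigma_0$, Theorem 7 is the Banach space case of [5, Theorem 2]. The domain condition in Corollary 8 plays the role of the measurability condition of [17]. Without it the normal term can be needed, as the indicator of $(-\infty,\omega]$, with $\omega$ uniform on $(0,1)$, shows at $x=0$.

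## 6. WHEN THE POINTWISE HYPOTHESIS CAN BE OMITTED

We now ask when finiteness of $I_\varphi$ on $L^\infty(\Sigma_0,X)$ suffices by itself for (9). We first construct an integrand which has subgradients almost surely at each point, but too few of them at the origin.

**Proposition 9.** *If $\dim X=\infty$, then there is a Borel function $f:[0,1]\times X\to[0,\infty]$, convex and l.s.c. in $x$, with $f(t,0)=0$ and the following properties.*

(a) *$F(x):=\int_0^1f(t,x)\,dt\le\|x\|$ for all $x$.*

(b) *$\partial f(t,x)\ne\emptyset$ on a Borel set which, for each $x$, contains $(t,x)$ for almost all $t$.*

(c) *$\partial f(t,0)=\{0\}$ for almost all $t$, whereas $\partial F(0)\ne\{0\}$.*

*Proof.* By the Dvoretzky-Rogers theorem [6], $X^*$ contains an unconditionally convergent series $\sum y_n^*$ with nonzero terms and $S_N=\sum_{n\le N}\|y_n^*\|\to\infty$. There is a constant $c$ with $\sum|\langle y_n^*,x\rangle|\le c\|x\|$. Let $g$ take the value $y_n^*/\|y_n^*\|$ on an interval of length $\|y_n^*\|/S_N$, for $n\le N$. Then
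$$\|g(t)\|=1,\qquad\int_0^1|\langle g,x\rangle|\,dt\le c\|x\|/S_N.$$

We can therefore choose recursively step functions $g_k$ and finite subsets $\{0\}=P_0\subseteq P_1\subseteq\cdots$ of the unit ball of $X$ such that, with $s_k=g_1+\dots+g_k$,
$$\|g_k(t)\|=3^k,\qquad\int_0^1|\langle g_k,x\rangle|\,dt\le\frac{8^{-k}\|x\|}{\#P_{k-1}},\qquad\max_{x\in P_k}\langle s_k(t),x\rangle\ge\frac{3^k}2.\tag{10}$$
The last choice is possible because $s_k$ takes finitely many values, all of norm greater than $3^k/2$. Define
$$f(t,x)=\max\Big\{0,\ \sup_k\big[(1+2^{-k})\langle s_k(t),x\rangle-4^{-k}\big]\Big\}.$$
Since $f(t,x)\le2\sum_k|\langle g_k(t),x\rangle|$, property (a) holds.

Let $X_t=\{x:\sum_k4^k|\langle g_k(t),x\rangle|<\infty\}$. This is a linear subspace, the set $\{(t,x):x\in X_t\}$ is Borel, and by (10) each $x$ lies in $X_t$ for almost all $t$. On $X_t$ the limit $s(t,x)=\lim_k\langle s_k(t),x\rangle$ exists and is linear in $x$. The $k$th bracket in the definition of $f$ equals
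$$s(t,x)+2^{-k}s(t,x)+O(4^{-k}).$$
The brackets thus converge to $s(t,x)$, and they eventually exceed it when $s(t,x)>0$. So for $x\in X_t$, either $f(t,x)=0$ or the supremum is attained. In both cases $\partial f(t,x)\ne\emptyset$, which proves (b). We also obtain, for $x\in X_t$,
$$f(t,x)\ge s(t,x)^+,\qquad\lim_{\tau\downarrow0}\frac{f(t,\tau x)}\tau=s(t,x)^+.\tag{11}$$
For the limit, note that $4^{-k}/\tau\to\infty$ for each fixed $k$.

By (10), the function $R(t)=\sum_j\max_{x\in P_{j-1}}|\langle g_j(t),x\rangle|$ is integrable. For almost every $t$, therefore, $R(t)<\infty$ and $X_t$ is dense and contains all the $P_k$. For these $t$,
$$\max_{x\in P_k}s(t,x)\ge3^k/2-R(t),\tag{12}$$
so $s(t,\cdot)$ is unbounded on the unit ball of $X_t$. If $v\in\partial f(t,0)$, then (11) gives $\langle v,x\rangle\le s(t,x)^+$ on $X_t$. Hence $v$ vanishes on the kernel of $s(t,\cdot)$ and is a multiple of $s(t,\cdot)$ on $X_t$. Since $v$ is bounded, the multiple is zero, and $v=0$ by density.

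Finally, by (12) some $x\in\bigcup P_k$ satisfies $\int s(t,x)^+dt>0$. By (11), the directional derivative $F'(0;x)$ is positive. Since $F$ is convex and continuous, it has a nonzero subgradient at $0$. $\square$

A set $B\in\Sigma$ of positive measure is a *$\Sigma_0$-atom* if $\Sigma$ and $\Sigma_0$ have the same trace on $B$. We say that $\Sigma$ is *purely atomic over* $\Sigma_0$ if countably many $\Sigma_0$-atoms cover $\Omega$ up to a null set. Maharam's lemma [7, 331B] implies that if $B$ contains no $\Sigma_0$-atom, then every measurable $B'\subseteq B$ has a measurable subset $B''$ with $E_01_{B''}=\frac12E_01_{B'}$.

**Theorem 10.** *The following conditions on $X$ and $\Sigma_0\subseteq\Sigma$ are equivalent.*

(a) *Formula (9) holds, for all $x$ and $\varepsilon$, for every normal convex integrand $\varphi\ge0$ such that $I_\varphi$ is finite on $L^\infty(\Sigma_0,X)$.*

(b) *Either $\dim X<\infty$ or $\Sigma$ is purely atomic over $\Sigma_0$.*

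*If (b) fails, then (9) fails at $x=0$, $\varepsilon=0$ for such an integrand for which $\partial\varphi(y)$ has a $\Sigma_0$-integrable selector for every $y\in L^0(\Sigma_0,X)$.*

*Proof.* Assume (b). By Corollary 8 it suffices to show that almost every $\varphi(\omega,\cdot)$ is finite. Almost every domain is a dense convex set, which settles the finite dimensional case. In the purely atomic case, suppose the contrary. By (S) there is a bounded measurable $z$ with $\varphi(z)=+\infty$ on some $\Sigma_0$-atom $B$. On $B$ the function $z$ coincides with a bounded $\Sigma_0$-measurable function. This contradicts the finiteness of $I_\varphi$.

Suppose that (b) fails. By exhaustion, some set $B$ of positive measure contains no $\Sigma_0$-atom. Put $q=E_01_B$. Repeated halving by Maharam's lemma produces the binary digits of a function $\xi:B\to[0,1]$ which, under $\mu(\cdot\mid B)$, is uniformly distributed and independent of $\Sigma_0$. Hence
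$$E_0\big[1_B\,k(\xi,y)\big]=q\int_0^1k(t,y)\,dt\tag{13}$$
for every nonnegative Borel function $k$ and every $y\in L^0(\Sigma_0,X)$.

With $f$ from Proposition 9, let $\varphi(\omega,x)=f(\xi(\omega),x)$ on $B$ and $\varphi=0$ off $B$. By (13), $\psi(\omega,x)=q(\omega)F(x)$, so $I_\varphi$ is finite on $L^\infty(\Sigma_0,X)$. For $y\in L^0(\Sigma_0,X)$, Proposition 9(b), (13) and (S) give a measurable $v\in\partial\varphi(y)$. It is $\Sigma_0$-integrable by (I), since $\langle v,h\rangle\le\varphi(y+h)$.

Now take $0\ne x^*\in\partial F(0)$. Then $qx^*$ is a nonzero selector of $\partial\psi(0)$, whereas $\partial\varphi(\omega,0)=\{0\}$ a.e. So (9) fails. $\square$

## 7. CONDITIONAL EXPECTATION OF MONOTONE OPERATORS

Let $A(\omega,\cdot):X\to2^{X^*}$ be maximal monotone for each $\omega$, and assume that the graph of $A$ belongs to $\Sigma\otimes\mathcal B(X\times X^*)$. Call $x\in L^0(\Sigma_0,X)$ *admissible* if $A(x)$ has a $\Sigma_0$-integrable selector. We assume the following.

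**(M1)** For almost every $\omega$, $\operatorname{dom}A(\omega,\cdot)$ has an interior point.

**(M2)** There are $x_0\in L^0(\Sigma_0,X)$ and a $\Sigma_0$-measurable $r>0$ such that every $y\in L^0(\Sigma_0,X)$ with $\|y-x_0\|\le r$ is admissible.

By (M1) and Rockafellar's theorem [15], the interior of $\operatorname{dom}A(\omega,\cdot)$ is convex and dense in the domain, and $A(\omega,\cdot)$ is locally bounded there.

Any nonempty family of $\Sigma_0$-measurable maps into a separable metric space contains an *essentially dense* sequence $(x_k)$: each member of the family lies a.e. in the closure of $\{x_k(\omega)\}$. It suffices to choose a countable subfamily which realizes the essential infimum of the distances to each point of a countable dense set.

Take such a sequence for the admissible functions, and put $C(\omega)=\overline{\operatorname{conv}}\{x_k(\omega)\}$. This is the smallest $\Sigma_0$-measurable closed convex random set containing all admissible functions. It contains the ball of radius $r$ about $x_0$. Let $\mathcal Y$ be the convex set of functions
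$$y=(1-t)x_0+tz,\tag{14}$$
where $t\in[0,1)$ is constant and $z$ is a $\Sigma_0$-measurable selector of $C$. For such $y$, and for $\Sigma_0$-measurable $h$ with $\|h\|\le(1-t)r/2$, we have $y+h\in\mathcal Y$.

**Proposition 11.** *If (M1) and (M2) hold, then every $y\in\mathcal Y$ is admissible and lies a.e. in $\operatorname{int}\operatorname{dom}A$.*

*Proof.* We have $y\in\operatorname{int}C$ and $C\subseteq\overline{\operatorname{dom}A}$, which gives the second assertion. Choose a measurable $v\in A(y)$. Let $\mathcal W$ be the set of $w\in L^0(\Sigma_0,X)$ for which $\langle v,w-y\rangle^+$ is $\Sigma_0$-integrable. By monotonicity, $\mathcal W$ contains the admissible functions. It is convex and stable under pasting along countable $\Sigma_0$-partitions.

Write $y$ as in (14). Pasting rational convex combinations of the $x_k$, we obtain $z'\in\mathcal W$ with $\|z-z'\|\le(1-t)r/2$. If $h$ is $\Sigma_0$-measurable and $\|h\|\le(1-t)r/2$, then
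$$y+h=tz'+(1-t)\Big(x_0+\frac{h+t(z-z')}{1-t}\Big)\in\mathcal W$$
by (M2). Now apply (I). $\square$

The next result is a conditional form of Minty's device of passing to the limit along a segment.

**Proposition 12.** *Assume (M1) and (M2). Let $x$ be a $\Sigma_0$-measurable selector of $C$, let $y\in\mathcal Y$, and put $y_n=x+(y-x)/n\in\mathcal Y$. If $w_n\in A(y_n)$ are $\Sigma_0$-integrable and $\langle E_0w_n,y-x\rangle\ge\gamma$ for all $n$, with $\gamma\in L^0(\Sigma_0,\mathbb R)$, then there is a $\Sigma_0$-integrable $v\in A(x)$ with $\langle E_0v,y-x\rangle\ge\gamma$.*

*Proof.* By monotonicity, the functions $\theta_n=\langle w_n,y-x\rangle$ decrease. By monotone convergence, their limit $\theta$ is $\Sigma_0$-integrable and $E_0\theta\ge\gamma$.

Fix $\omega$ outside a null set. There are $\rho,\beta>0$ such that $A(\omega,\cdot)$ has nonempty values, bounded by $\beta$, on the closed ball of radius $\rho$ about $y$. For $\|h\|\le\rho$, monotonicity gives $\langle w_n,y+h-y_n\rangle\le\beta(\rho+\|y-x\|)$. Therefore
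$$\rho\|w_n\|\le\beta(\rho+\|y-x\|)-(1-1/n)\theta_n.$$
So $(w_n(\omega))$ has a $w^*$-convergent subsequence. By maximality its limit lies in $A(\omega,x(\omega))$, and its pairing with $y-x$ equals $\theta$.

By (S) there is a measurable $v\in A(x)$ with $\langle v,y-x\rangle=\theta$. If $y+h\in\mathcal Y$ and $w\in A(y+h)$ is $\Sigma_0$-integrable, then $\langle v,h\rangle\le\langle w,y+h-x\rangle-\theta$. By Proposition 11 and (I), $v$ is $\Sigma_0$-integrable. $\square$

**Theorem 13.** *If (M1) and (M2) hold, then there is an operator $M$, with $\Sigma_0\otimes\mathcal B(X\times X^*)$-measurable graph, such that almost every $M(\omega,\cdot)$ is maximal monotone and the $\Sigma_0$-measurable selectors of its graph are exactly the pairs*
$$(x,\ E_0v+n),\tag{15}$$
*where $x$ is admissible, $v\in A(x)$ is $\Sigma_0$-integrable, and $n\in N_C(x)$ is $\Sigma_0$-measurable. If $\operatorname{dom}A\subseteq C$ a.e., then one may take $n=0$.*

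*Proof.* Let $\mathcal M$ be the set of pairs (15). Any two of them are monotonically related a.e. We first show that a $\Sigma_0$-measurable pair $(x,u)$ belongs to $\mathcal M$ if
$$\langle u-y^*,x-y\rangle\ge0\qquad\text{for all }(y,y^*)\in\mathcal M.\tag{16}$$

*Step 1: $x$ is admissible.* Let $\tau(\omega)$ be the largest $s\in[0,1]$ with $x_0+s(x-x_0)\in C$. It is positive and $\Sigma_0$-measurable. Put $z=x_0+\tau(x-x_0)$ and $z_j=z+(x_0-z)/j$, and take $\Sigma_0$-integrable $w_j\in A(z_j)$. Since $x-z_j$ is a positive multiple of $z-x_0$, (16) gives
$$\langle E_0w_j,x_0-z\rangle\ge\langle u,x_0-z\rangle.$$
By Proposition 12 there is a $\Sigma_0$-integrable $w\in A(z)$.

On $\{\tau<1\}$ the point $z$ lies on the boundary of $C$, while $x_0$ is an interior point. By separation and (S), there is a $\Sigma_0$-measurable $n\in N_C(z)$ with $\langle n,x-z\rangle>0$ on this set. But (16) gives $\langle u-E_0w-jn,x-z\rangle\ge0$ for all $j$. Hence $\tau=1$, and $x=z$ is admissible.

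*Step 2: the decomposition of $u$.* For $y\in\mathcal Y$, apply (16) at the points $x+(y-x)/j$. Proposition 12 then gives a $\Sigma_0$-integrable $v_y\in A(x)$ with $\langle E_0v_y,y-x\rangle\ge\langle u,y-x\rangle$. Define
$$\varphi(\omega,z)=\sup\{\langle x^*,z-x(\omega)\rangle:x^*\in A(\omega,x(\omega))\}.$$
By (S), after modification on a null set, this is a normal convex integrand. By monotonicity it is finite on $\operatorname{dom}A$, hence continuous at $x_0$. If $y\in\mathcal Y$ and $w\in A(y)$ is $\Sigma_0$-integrable, then
$$\langle v_y,y-x\rangle\le\varphi(y)\le\langle w,y-x\rangle.$$
So Theorem 2 applies with $\lambda(y)=\langle u,y-x\rangle$, and it provides $v$ with $\varphi^*(v)<\infty$. Since $A(x)$ is convex and $w^*$-closed, this means that $v\in A(x)$ and $\varphi^*(v)=\langle v,x\rangle$. As in the proof of Theorem 7, $v$ is $\Sigma_0$-integrable, and (5) reads
$$\langle u-E_0v,y-x\rangle\le0\qquad(y\in\mathcal Y).$$
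Taking $y=(1-t)x_0+tx_k$ and letting $t\uparrow1$, we obtain $u-E_0v\in N_C(x)$. Thus $(x,u)\in\mathcal M$.

*Step 3: the operator $M$.* Give $X\times X^*$ the separable metrizable topology induced by the map
$$(y,y^*)\mapsto\big(y,\|y^*\|,(\langle y^*,e_k\rangle)_k\big).$$
The pairing and the evaluations are continuous for this topology. Choose an essentially dense sequence $(y_k,y_k^*)$ in $\mathcal M$, and put
$$M(\omega,z)=\{z^*:\langle z^*-y_k^*(\omega),z-y_k(\omega)\rangle\ge0\text{ for all }k\}.$$
The graph of $M$ is measurable, and every element of $\mathcal M$ is a selector of it. Conversely, each $\Sigma_0$-measurable selector satisfies (16) by essential density, so it lies in $\mathcal M$.

Since any two selectors are monotonically related, (S) shows that almost every $M(\omega,\cdot)$ is monotone. Its graph contains the pairs $(y_k(\omega),y_k^*(\omega))$ and every pair monotonically related to them, so it is maximal. Finally, if $\operatorname{dom}A\subseteq C$, then $v+n\in A(x)$ in (15), by the maximality of $A$. $\square$

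*Remark.* (1) For $A=\partial\varphi$, the integrand constructed in Theorem 10 satisfies (M2) with $C=X$, but the pairs (15) form a proper subset of the selectors of the graph of $\partial\psi$. So (M1) cannot be omitted.

(2) For $X=\mathbb R^n$ and trivial $\Sigma_0$, Bianchi-Hachem [1, Proposition 3.1] proved maximality of the mean operator under interiority, moment and regularity conditions. For two operators on a general Banach space whose domains have a common interior point, maximality of the sum is proved in Borwein [3]. Yang [20] has shown that in nonreflexive spaces it is not enough for one domain to meet the interior of the other.
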